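# Optimal constants for recovering a function and its gradient in the weighted norms of BSDE algorithms

Claude

*Autonomous unpublished manuscript*

The BSDE algorithm of Gobet and Labart [7] rebuilds a function on $[0,T]\times\mathbb R^d$ from $n$ of its values by local averaging. Their note [8] describes this operator through four constants: $\epsilon_1$ and $\epsilon_2$ for approximation, $c_4$ for stability, and $\epsilon_4$ for the response to noise. We keep their hypothesis (bounded, Lipschitz, elliptic coefficients) and prove three results. All orders are up to factors that may depend on the dimension and on the model.

- For small $\epsilon_1,\epsilon_2$, the least number of evaluations with which any method, even an adaptive nonlinear one, can reach these constants is of order
$$\frac{\log^d(e+\epsilon_1/\epsilon_2)}{\epsilon_1^{d/2}(\epsilon_1+\epsilon_2)}\Big(1+\frac1{\epsilon_1\epsilon_4}\Big).$$
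The least possible $c_4$ is of order $1/\epsilon_1$. One linear operator attains both bounds.
- On the independent uniform sample of [8], another linear operator makes $\epsilon_2$ exponentially small in the size of the sampling box. It extends to all integer orders of smoothness (at least one in time and two in space), with a matching lower bound.
- For local averaging itself, with enough points per window, the best worst-case squared error on a ball of $C^{1,2}$ functions is of exact order $(\log^dn/n)^{2/(d+4)}$. The bounds of [8] give $(\log^dn/n)^{2/(d+6)}$, and our first operator gives the optimal $n^{-2/(d+2)}$.

On bounded domains, optimal rates for isotropic classes are known. See Stone [15] for derivatives under noise, Heinrich [10] for randomized methods with Sobolev error norms, and DeVore, Nowak, Parhi, Petrova and Siegel [4] for all noise levels. The closest result on independent points is that of Krieg, Novak and Sonnleitner [11]. They avoid logarithmic oversampling for $L_q$ errors ($q<\infty$) on isotropic Sobolev spaces of continuous functions. Weighted recovery on unbounded domains is studied in [5, 12], and stratified local regression for BSDEs in [9].

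The exponent $2/(d+2)$ is the one this classical theory suggests. To our knowledge, the new points are the exact joint dependence on the four constants, in a setting where the weighted Sobolev embedding is not compact, and the exact rate of local averaging. Borrowed techniques are credited where they are used.

## 1 Definitions

Let $X^x$ solve $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ with $X_0=x\in\mathbb R^d$.

**Hypothesis 1.** The coefficients $b$ and $\sigma$ are bounded and Lipschitz, and $\sigma\sigma^*$ is uniformly elliptic.

The squared norm used in [8] is $\int_0^Te^{\beta t}\int e^{-\mu|x|}\,\mathbb E|v(t,X^x_t)|^2dx\,dt$, with $\mu>0$. Under Hypothesis 1 the generator can be written in divergence form with a bounded drift. By Aronson's estimates [1], the density of $X_t^x$ at $y$ then lies between
$$K^{-1}t^{-d/2}e^{-K|y-x|^2/t}\quad\text{and}\quad Kt^{-d/2}e^{-|y-x|^2/(Kt)}.$$
Integrating against $e^{-\mu|x|}$ shows that this norm is equivalent to
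$$\|v\|^2:=\int_0^T\!\!\int_{\mathbb R^d}e^{-\mu|x|}|v(t,x)|^2\,dx\,dt.$$
This is our only use of Hypothesis 1. Passing to an equivalent norm or rescaling time changes only the constants in our results. We therefore work with $\|\cdot\|$ and take $T=1$.

We use the following notation.

- **Constants.** The constants $K,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,T,\mu,\beta,b,\sigma$, on the kernels and on the orders of smoothness.
- **Smoothness.** $C^{l,r}$ is the set of functions with continuous time derivatives up to order $l$ and continuous space derivatives up to order $r$. No mixed time-space derivative is required.
- **Weighted norms.** We set $W=W^{1,2}$ and
$$\|v\|_\nabla^2=\|v\|^2+\|\partial_xv\|^2,\qquad \|v\|_{W^{l,r}}^2=\|\partial_t^lv\|^2+\sum_{|\alpha|\le r}\|\partial_x^\alpha v\|^2.$$
- **Local norms.** $|v|_U$, $|v|_{\nabla,U}$ and $|v|_{W,U}$ are the unweighted versions on a set $U$. If $U\subset\mathbb R^d$ and $v$ depends on time, they are taken over $[0,1]\times U$.
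- **Uniform norms.** We set $c_{0,1}(v)=|v|_\infty+|\partial_xv|_\infty$. The number $c_{1/2}(v)$ is the $\frac12$-Hölder constant of $\partial_xv$ in time, uniformly in $x$. Finally $[v]^2=c_{0,1}^2(v)+c_{1/2}^2(v)$.
- **The ball $\mathcal V$.** It consists of the $v\in C^{1,2}$ for which $[v]$, $|\partial_tv|_\infty$ and $|\partial_x^2v|_\infty$ are at most $1$.

**Definition 1.1 (Methods).** A *method with $n$ evaluations* draws a random seed and then selects points $Z_1,\dots,Z_n$ in $[0,1]\times\mathbb R^d$. Each point may depend measurably on the seed and on the earlier answers. The answer at $Z_i$ is
$$v(Z_i)+\xi_i,\qquad \xi_i=s(Z_i)\zeta_i,$$
where $s\ge0$ is a Borel function and the $\zeta_i$ are independent standard normal variables, independent of the seed. The output $\mathcal M(v,s)$ is a measurable function of the seed and the answers.

The method is a *linear operator* if its output is $\sum_i(v(Z_i)+\xi_i)\phi_i$, where the points $Z_i$ and the functions $\phi_i$ depend on the seed only. We then write the output as $\mathcal Mv+\mathcal M\xi$.

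**Definition 1.2 (Admissibility).** A method is *$(\epsilon_1,\epsilon_2,c_4,\epsilon_4)$-admissible* if, for all $v\in C^{1,2}$ and all $s$,
$$\mathbb E\|\mathcal M(v,s)-v\|_\nabla^2\le\epsilon_1\|v\|_W^2+\epsilon_2[v]^2+\epsilon_4\|s\|^2,\tag{1.1}$$
$$\mathbb E\|\mathcal M(v,0)\|_\nabla^2\le c_4\|v\|^2.\tag{1.2}$$
The value $\epsilon_4=\infty$ means that (1.1) is required for $s=0$ only. The value $c_4=\infty$ means that (1.2) is dropped.

**Remark 1.3.** For a linear operator, (1.1) amounts to its case $s=0$ together with $\mathbb E\|\mathcal M\xi\|_\nabla^2\le\epsilon_4\|s\|^2$. With (1.2), these are the three inequalities of [8, Propositions 2.1 and 2.2]. They extend by conditioning to random $v$ independent of the seed. They also extend to any noise which, given the seed, is centred and uncorrelated with variances at most $s(Z_i)^2$.

Some decorrelation is needed, although [8] mentions only centring. Indeed, a fixed function multiplied by a fair random sign is centred, and no accurate operator makes it small.

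**Definition 1.4 (Local averaging, [8]).** Let $K_t$ and $K_x^1,\dots,K_x^d$ be even probability densities supported in $[-1,1]$. We assume that $K_t$ has bounded variation and that $K_x^j\in C^1(\mathbb R)$, and we put $K_x(u)=\prod_jK_x^j(u_j)$.

Let $a\ge2$, $h_t\le\frac12$ and $h_x\le1$. Let $Z_i=(T_i,X_i)$ be independent and uniform on $[0,1]\times[-a,a]^d$. For $z=(t,x)$, put
$$N=\frac{nh_th_x^d}{(2a)^d},\qquad \kappa_i(z)=K_t\Big(\frac{t-T_i}{h_t}\Big)K_x\Big(\frac{x-X_i}{h_x}\Big),\qquad F=\frac1N\sum_i\kappa_i.$$
Let $g(y)=2y^2-y^4$ on $[0,1]$ and $g=1$ on $[1,\infty)$. With $\gamma(y)=g(2^{d+1}y)$, $H(y)=\gamma(y)/y$ and $H(0)=0$, the operator is
$$\mathcal Pv=H(F)\,\frac1N\sum_i\kappa_i\,v(Z_i).$$

In the notation of [8], $N=1/(T\lambda(B)\delta_n)$, and $N$ is assumed large there. Up to constant factors, the values obtained in [8] are
$$\begin{aligned}\epsilon_1&=h_t^2+h_x^2+\frac1{Nh_x^2},& c_4&=\frac1{h_x^2},\\ \epsilon_2&=h_t+\frac{a^{d-1}e^{-\mu a}}{h_x}+e^{-\mu a/\sqrt d}+\frac1{Nh_x^2},\qquad& \epsilon_4&=\frac1{Nh_x^2}.\end{aligned}\tag{1.3}$$

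## 2 Main results

Put
$$\Phi=\Phi(\epsilon_1,\epsilon_2,\epsilon_4)=\frac{\log^d(e+\epsilon_1/\epsilon_2)}{\epsilon_1^{d/2}(\epsilon_1+\epsilon_2)}\Big(1+\frac1{\epsilon_1\epsilon_4}\Big).$$

**Proposition 2.1.** *Under Hypothesis 1, there are $\epsilon_*\in(0,1)$ and $K$ such that the following holds for all $\epsilon_1,\epsilon_2\in(0,\epsilon_*]$ and $\epsilon_4\in(0,\infty]$.*

*(i) There is an $(\epsilon_1,\epsilon_2,K/\epsilon_1,\epsilon_4)$-admissible linear operator $\mathcal P^\star$ with at most $K\Phi$ evaluations. Its output is $C^\infty$ with compact support, and it satisfies (1.2) for every Borel $v$.*

*(ii) Every $(\epsilon_1,\epsilon_2,c_4,\epsilon_4)$-admissible method with $n$ evaluations satisfies $n\ge\Phi/K$ and $c_4\ge1/(K\epsilon_1)$.*

To guarantee given values of $\epsilon_1$ and $\epsilon_2$ through (1.3), one needs $n\gtrsim\epsilon_1^{-(d+2)/2}\epsilon_2^{-2}$. Proposition 2.1, with $\epsilon_4=\infty$, replaces the factor $\epsilon_2^{-2}$ by at most $\log^d(e+\epsilon_1/\epsilon_2)$. Part (i) is proved in Section 4 and part (ii) in Section 5.

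The operator $\mathcal P^\star$ chooses its own points. The next result uses the sample of Definition 1.4 and dispenses with $c_{1/2}(v)$.

**Proposition 2.2.** *Let Hypothesis 1 hold. Let $l\ge1$ and $r\ge2$ be integers, and put $d_*=d+r/l$.*

*(i) Let $a\ge2$ be an integer and let $h\in(0,1]$ satisfy $nh^{d_*}\ge(2a)^d$. There is a linear operator $\mathcal Q$ with $C^\infty$ compactly supported output, using $n$ independent uniform points of $[0,1]\times[-a,a]^d$, such that for all $v\in C^{l,r}$ and all $s$*
$$\mathbb E\|\mathcal Q(v,s)-v\|_\nabla^2\le\epsilon_1\|v\|^2_{W^{l,r}}+\epsilon_2\,c_{0,1}^2(v)+\epsilon_4\|s\|^2,\tag{2.1}$$
*and such that (1.2) holds for every Borel $v$, with*
$$\epsilon_1=Kh^{2r-2},\qquad\epsilon_2=Ka^{d-1}e^{-\mu a},\qquad c_4=\frac K{h^2},\qquad\epsilon_4=\frac{K(2a)^d}{nh^{d_*+2}}.$$

*(ii) There is $\epsilon_*\in(0,1)$ such that, for $\epsilon_1,\epsilon_2\in(0,\epsilon_*]$ and $\epsilon_4\in(0,\infty]$, the least number of evaluations of a method satisfying (2.1) is of order*
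$$\frac{\log^d(1/\epsilon_2)}{h^{d_*}}\Big(1+\frac1{\epsilon_4h^2}\Big),\qquad h=\epsilon_1^{1/(2r-2)}.$$
*This order is attained by $\mathcal Q$.*

For $(l,r)=(1,2)$, compare with (1.3) at $h_x=h$ and $h_t=h^2$. The constants $c_4$ and $\epsilon_4$ are unchanged, while $\epsilon_1$ reduces to $Kh^2$ and $\epsilon_2$ no longer depends on $n$ or $h$. A bounded mean number of points per window is enough. The proof is in Section 6.

**Proposition 2.3.** *Let Hypothesis 1 hold, and let $\mathcal P$ be as in Definition 1.4.*

*(i) If $N\ge1$, then $\mathbb E\|\mathcal Pv-v\|_\nabla^2\le\epsilon_1\|v\|_W^2+\epsilon_2[v]^2$ for all $v\in C^{1,2}$, with*
$$\epsilon_1=K\Big(h_t^2+h_x^2+\frac1N+\frac{h_t^2}{Nh_x^2}+\frac{e^{-cN}}{h_x^2}\Big),\qquad\epsilon_2=K\Big(h_t+\frac{a^{d-1}e^{-\mu a}}{h_x}\Big).$$

*(ii) There is $N_0$ such that, for all large $n$,*
$$\inf_{a,h_t,h_x:\ N\ge N_0}\ \sup_{v\in\mathcal V}\ \mathbb E\|\mathcal Pv-v\|_\nabla^2\asymp\Big(\frac{\log^dn}n\Big)^{2/(d+4)}.$$
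*The infimum of the same worst-case error over all methods with $n$ noiseless evaluations is of order $n^{-2/(d+2)}$.*

The proof is in Section 7.

## 3 Properties of local least squares and other tools

Fix $l\ge1$ and $r\ge2$. Choose $\omega\in C_c^\infty(0,\frac14)$ with integral $1$ and with vanishing moments of orders $1,\dots,\max(l,r)$. Choose a smooth function $\vartheta$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. For $h,\tau\in(0,1]$, set
$$M^xf(x)=\int f(x+hu)\prod_j\omega(u_j)\,du,$$
$$M^tf(t)=\int\omega(u)\big[\vartheta(t)f(t+\tau u)+(1-\vartheta(t))f(t-\tau u)\big]du.$$
The operator $M^t$ uses only times in $[0,1]$.

**Lemma 3.1.** *Let $V$ and $U$ be boxes of $\mathbb R^d$ with $V+[0,\frac14]^d\subset U$. Then*
$$|M^xf|_{\nabla,V}\lesssim h^{-1}|f|_U,\qquad|M^xf-f|_{\nabla,V}\lesssim h^{r-1}\sum_{|\alpha|=r}|\partial_x^\alpha f|_U,$$
$$|M^tf|_U\lesssim|f|_U,\qquad|M^tf-f|_U\lesssim\tau^l|\partial_t^lf|_U.$$
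*The same bounds hold with the weight $e^{-\mu|x|}$.*

*Proof.* The bounds on the left follow from Minkowski's inequality, with the space derivative placed on the kernel. For those on the right, expand $f$ and $\partial_{x_j}f$ by Taylor's formula with integral remainder. The moment conditions remove the nonconstant polynomial terms, and Minkowski's inequality bounds the remainder. Translations of bounded length change the weight by a bounded factor. ∎

Now let $U$ be a unit cube of $\mathbb R^p$. Let $\Pi$ be the space of polynomials of degree less than $r_i$ in the $i$-th variable, for $i=1,\dots,p$.

**Lemma 3.2.** *For a box $R$ with sides $\ell_1,\dots,\ell_p$,*
$$\inf_{\pi\in\Pi}|f-\pi|_R^2\lesssim\sum_i\ell_i^{2r_i}|\partial_i^{r_i}f|_R^2.$$

*Proof.* Let $\Pi_i$ be the orthogonal projection of $L^2(R)$ onto the functions that are polynomials of degree less than $r_i$ in the $i$-th variable. Taylor's formula in that variable gives $|f-\Pi_if|_R\lesssim\ell_i^{r_i}|\partial_i^{r_i}f|_R$. The function $\Pi_1\cdots\Pi_pf$ belongs to $\Pi$, and $I-\Pi_1\cdots\Pi_p=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$. ∎

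Let $Z_1,\dots,Z_n$ be independent, with a common density equal to a constant $q$ on $U$. Put $\lambda=nq$. Fix sides $\ell_i=2^{-J_i}$, with integers $J_i\ge0$, such that
$$\nu:=\lambda\prod_i\ell_i\ge1.$$
For $0\le j\le\max_iJ_i$, *generation $j$* is the partition of $U$ into boxes of sides $\min(1,2^j\ell_i)$. These partitions are nested, and the last one is $\{U\}$. A box $R$ of generation $j$ has at most $2^p$ children, and its volume satisfies $\lambda|R|\ge2^j\nu$.

Call $R$ *good* if
$$\sum_{Z_i\in R}\pi(Z_i)^2\ge\frac\lambda2\int_R\pi^2\qquad\text{for all }\pi\in\Pi,$$
and *bad* otherwise. For a good $R$ and data $y=(y_i)$, let $\Lambda_Ry\in\Pi$ be the least squares fit to the data located in $R$.

On each box of generation $0$, define $Sy=\Lambda_Ry$, where $R$ is the smallest good box containing it. If there is no such box, put $Sy=0$. The map $S$ is linear. We write $Sf$ when $y_i=f(Z_i)$.

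Testing the empirical Gram matrix is an idea from [2, 3], and enlarging a neighbourhood until it is well sampled is used in [11]. Combining the two gives bounds in terms of $L^2$ norms only, so no embedding into the continuous functions is needed.

**Lemma 3.3.** *For Borel $f$, and for noise $\xi$ of level $s$,*
$$\mathbb E|Sf|_U^2\lesssim|f|_U^2,\qquad\mathbb E|S\xi|_U^2\lesssim\nu^{-1}|s|_U^2.$$
*If $f$ has $r_i$ continuous derivatives in the $i$-th variable for each $i$, then*
$$\mathbb E|Sf-f|_U^2\lesssim\sum_i\ell_i^{2r_i}|\partial_i^{r_i}f|_U^2+e^{-c\lambda}|f|_U^2.$$

*Proof.* **Bad boxes.** Let $\psi$ be the vector formed by an orthonormal basis of $\Pi$ in $L^2(R)$. By scaling, $|\psi|^2\lesssim1/|R|$ on $R$. The box is good exactly when
$$G:=\lambda^{-1}\sum_{Z_i\in R}\psi(Z_i)\psi(Z_i)^*\ge\tfrac12I.$$
Delete one sample point, of given index. If $n\ge4$, the resulting matrix has mean $(1-\frac1n)I\ge\frac34I$. Each entry is a sum of independent terms bounded by $K/(\lambda|R|)$, with total variance at most $K/(\lambda|R|)$. Bernstein's inequality, applied entry by entry, shows that $R$ is bad for the reduced sample with probability at most $Ke^{-c\lambda|R|}$. For $n\le3$ this bound is trivial, because $\lambda|R|\le n$.

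Deleting a point decreases $G$. Hence a box that is bad for the full sample is also bad for the reduced one.

For $R$ of generation $j\ge1$, let $E_R$ be the event that some child of $R$ is bad. For $j=0$, let $E_R$ be the sure event. For each $i$, the event $E_R$ is contained in the corresponding event for the sample without $Z_i$. That event is independent of $Z_i$ and has probability at most $w_j:=Ke^{-c2^j}$. Therefore $\mathbb P(E_R)\le w_j$, and for Borel $\phi\ge0$,
$$\mathbb E\Big[\mathbf 1_{E_R}\,\frac1\lambda\sum_{Z_i\in R}\phi(Z_i)\Big]\le w_j\int_R\phi.\tag{3.1}$$

**Good boxes.** The least squares fit is an orthogonal projection for the empirical norm. On a good box we thus have
$$|\Lambda_Ry|_R^2\le\frac2\lambda\sum_{Z_i\in R}y_i^2.\tag{3.2}$$
The coefficient vector of $\Lambda_R\xi$ is $\lambda^{-1}G^{-1}\sum_{Z_i\in R}\psi(Z_i)\xi_i$, and $\|G^{-1}\|\le2$. Hence
$$\mathbb E\big[|\Lambda_R\xi|_R^2\,\big|\,Z_1,\dots,Z_n\big]\lesssim\frac1{\lambda|R|}\cdot\frac1\lambda\sum_{Z_i\in R}s(Z_i)^2.\tag{3.3}$$

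**Summation.** If $S$ uses $R$ somewhere, then $R$ is good and $E_R$ holds. So
$$|Sy|_U^2\le\sum_{R\text{ good}}\mathbf 1_{E_R}|\Lambda_Ry|_R^2.$$
Each generation partitions $U$, and $\sum_jw_j\lesssim1$. The first two claims now follow from (3.1)–(3.3).

In the same way,
$$|Sf-f|_U^2\le\sum_{R\text{ good}}\mathbf 1_{E_R}|\Lambda_Rf-f|_R^2+\mathbf 1_{\{U\text{ bad}\}}|f|_U^2.$$
For $\pi\in\Pi$ we have $\Lambda_Rf-f=\Lambda_R(f-\pi)-(f-\pi)$. By (3.1) and (3.2), a box of generation $j$ contributes at most $6w_j\inf_\pi|f-\pi|_R^2$ in expectation. We conclude by Lemma 3.2, since $\sum_jw_j4^{j\max_ir_i}\lesssim1$. ∎

## 4 Proof of Proposition 2.1: upper bound

We build an operator on each unit-size column of $[0,1]\times\mathbb R^d$ and then glue these operators together. The space step is the same in all columns, while the time step grows as the weight decreases. In this section $(l,r)=(1,2)$.

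### 4.1 Study of one column

Let $U=[-1,1]^d$ and $V=[-\frac34,\frac34]^d$. Fix $h,\eta\in(0,1]$ and $\tau\in[h^2,1]$. The four random operators below are independent.

**Reconstruction in space.** Draw $\lceil2^d\eta^{-1}h^{-d}\rceil$ independent uniform points in $U$. Apply $S$ on each of the $2^d$ unit cubes of $U$, with $p=d$, $r_i=2$ and dyadic sides in $[h,2h)$. Here $\nu\ge1/\eta$ and $\lambda\ge1/h$, so $e^{-c\lambda}\lesssim h^4$.

Put $\mathsf X=M^xS$. Since $\mathsf Xf-f=M^x(Sf-f)+(M^xf-f)$, Lemmas 3.1 and 3.3 give, for functions of $x$,
$$\mathbb E|\mathsf Xf-f|_{\nabla,V}^2\lesssim h^2\big(|f|_U^2+|\partial_x^2f|_U^2\big),\tag{4.1}$$
$$\mathbb E|\mathsf Xf|_{\nabla,V}^2\lesssim h^{-2}|f|_U^2,\qquad\mathbb E|\mathsf X\xi|_{\nabla,V}^2\lesssim\eta h^{-2}|s|_U^2.\tag{4.2}$$

**Mean in space.** Let $\mathsf Af$ be the average of $f$ over $\lceil1/\eta\rceil$ further independent uniform points of $U$, viewed as a constant function of $x$. Then
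$$\mathbb E|\mathsf Af|^2\lesssim|f|_U^2,\qquad\mathbb E|\mathsf A\xi|^2\lesssim\eta|s|_U^2.\tag{4.3}$$

**Reconstruction in time.** Split $[0,1]$ into $J=\lceil1/\tau\rceil$ equal intervals, and draw $t_j$ uniformly in the $j$-th one. Let $(\varphi_j)$ be a smooth nonnegative partition of unity, with $\varphi_j$ supported in the $j$-th interval and its neighbours. Put $\mathsf Tf=\sum_jf(t_j)\varphi_j$.

For $f$ with values in a Hilbert space, convexity gives
$$\int_0^1|\mathsf Tf|^2\le\frac3J\sum_j|f(t_j)|^2,\qquad\text{hence}\qquad\mathbb E\int_0^1|\mathsf Tf|^2\le3\int_0^1|f|^2.\tag{4.4}$$
Convexity also gives $|\mathsf Tf(t)-f(t)|^2\le\sum_j\varphi_j(t)|f(t_j)-f(t)|^2$. Consequently
$$\int_0^1|\mathsf Tf-f|^2\lesssim\tau^2\int_0^1|f'|^2,\qquad|\mathsf Tf-f|_\infty^2\lesssim\tau\,\sup_{t\ne t'}\frac{|f(t)-f(t')|^2}{|t-t'|}.\tag{4.5}$$
Let $\mathsf T'$ be built in the same way with $h$ in place of $\tau$.

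The column operator is
$$\mathsf P=\mathsf T\mathsf X+(\mathsf T'-\mathsf T)\mathsf A.$$
The first term samples on a product set, so oscillations in time alone are not mixed into a spatial fit. The second term restores the spatial mean when $\tau$ is large. It is a two-level correction in the manner of Smolyak [14].

**Lemma 4.1.** *The operator $\mathsf P$ uses at most $K/(\eta\tau h^d)$ evaluations, and*
$$\mathbb E|\mathsf Pv|_{\nabla,V}^2\lesssim h^{-2}|v|_U^2,\qquad\mathbb E|\mathsf P\xi|_{\nabla,V}^2\lesssim\eta h^{-2}|s|_U^2.$$
*For $v\in C^{1,2}$,*
$$\mathbb E|\mathsf Pv-v|_{\nabla,V}^2\lesssim h^2|v|_{W,U}^2+\mathbf 1_{\{\tau>h^2\}}\,\tau\,c_{1/2}^2(v).$$

*Proof.* The first term of $\mathsf P$ uses at most $K/(\eta\tau h^d)$ values. The second uses at most $K\eta^{-1}(h^{-1}+\tau^{-1})\le2K/(\eta\tau h^d)$.

For the first two estimates, apply the first inequality of (4.4). Then use (4.2) and (4.3) conditionally on the sampled times, and average over these times.

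For the error, put $u=v-\mathsf Av$. Then
$$\mathsf Pv-v=\mathsf T(\mathsf X-I)v+(\mathsf T'-I)\mathsf Av+(\mathsf T-I)u.$$
By (4.4) and (4.1), the first term contributes at most $Kh^2|v|_{W,U}^2$. The second does not depend on $x$. By (4.5) and (4.3), it contributes at most $Kh^2|\partial_tv|_U^2$.

It remains to bound $w=(\mathsf T-I)u$. The value $u(t,x)$ is an average of the quantities
$$v(t,x)-v(t,x')=\int_0^1\partial_xv\big(t,x'+\theta(x-x')\big)\cdot(x-x')\,d\theta,$$
over points $x'\in U$ that do not depend on $t$. So $u$ and $\partial_xu=\partial_xv$ are both $\frac12$-Hölder in time on $U$, with constant at most $Kc_{1/2}(v)$. By (4.5), $|w|_{\nabla,V}^2\lesssim\tau c_{1/2}^2(v)$. This settles the case $\tau>h^2$.

If $\tau=h^2$, write $w=M^xw+(w-M^xw)$. Lemma 3.1 gives
$$|w|_{\nabla,V}^2\lesssim h^{-2}|w|_U^2+h^2|\partial_x^2w|_U^2.$$
By (4.5) and (4.3), $\mathbb E|w|_U^2\lesssim h^4|\partial_tv|_U^2$. By (4.4), $\mathbb E|\partial_x^2w|_U^2\lesssim|\partial_x^2v|_U^2$. The result follows. ∎

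### 4.2 Bound for the global error

Let $(\chi_k)_{k\in\mathbb Z^d}$ be a partition of unity formed by the integer translates of a smooth function supported in $V$. Bounded overlap gives
$$\Big\|\sum_k\chi_kf_k\Big\|_\nabla^2\lesssim\sum_ke^{-\mu|k|}|f_k|^2_{\nabla,k+V},\qquad\sum_ke^{-\mu|k|}|f|_{k+U}^2\lesssim\|f\|^2.\tag{4.6}$$
Choose
$$h=\sqrt{\epsilon_1},\qquad\eta=\min(1,\epsilon_1\epsilon_4),\qquad\delta_k=\epsilon_2e^{\mu|k|/2},\qquad\tau_k=\max(\epsilon_1,\delta_k).$$
If $\delta_k\le1$, let $\mathsf P_k$ be the column operator on $k+U$ with time step $\tau_k$. Otherwise let $\mathsf P_k=0$. Define
$$\mathcal P^\star=\sum_k\chi_k\mathsf P_k.$$
The sum is finite, so the output is smooth with compact support.

For every $k$,
$$\mathbb E|\mathsf P_kv-v|_{\nabla,k+V}^2\lesssim\epsilon_1|v|_{W,k+U}^2+\delta_k[v]^2.$$
When $\delta_k\le1$ this is Lemma 4.1. When $\delta_k>1$ it follows from $|v|^2_{\nabla,k+V}\lesssim c_{0,1}^2(v)$.

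Since $\sum_ke^{-\mu|k|}\delta_k\lesssim\epsilon_2$, (4.6) and Lemma 4.1 show that $\mathcal P^\star$ is $(K\epsilon_1,K\epsilon_2,K/\epsilon_1,K\epsilon_4)$-admissible.

### 4.3 Conclusion

The number of evaluations is at most $K\eta^{-1}\epsilon_1^{-d/2}\sum_k\tau_k^{-1}$. If $\epsilon_1\le\epsilon_2$, the sum is at most $K/\epsilon_2$. Otherwise, with $L=\frac2\mu\log(\epsilon_1/\epsilon_2)$,
$$\sum_k\frac1{\tau_k}=\frac1{\epsilon_1}\sum_k\min\big(1,e^{-\mu(|k|-L)/2}\big)\lesssim\frac{(1+L)^d}{\epsilon_1}.$$
In both cases the cost is at most $K\Phi$. Dividing $\epsilon_1,\epsilon_2,\epsilon_4$ by a constant changes $\Phi$ by a bounded factor. This proves Proposition 2.1(i). ∎

## 5 Proof of Proposition 2.1: lower bound

We use Assouad's hypercube argument (see [16, Chapter 2]). The bumps are scaled so that all cells carry comparable weighted energy. An adaptive method then gains nothing by favouring one region.

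### 5.1 Study of a family of test functions

Let $L\ge1$, $\rho,\tau\in(0,1]$ and $\varsigma\ge0$. Place
$$J=\lfloor1/\tau\rfloor\lfloor L/\rho\rfloor^d\asymp\frac{L^d}{\tau\rho^d}$$
disjoint cells $(t_j,x_j)+(0,\tau)\times(0,\rho)^d$ in $[0,1]\times[0,L]^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{d+1})$. For $\theta\in\{-1,1\}^J$, put
$$\psi_j(t,x)=\rho\,e^{\mu|x_j|/2}\psi\Big(\frac{t-t_j}\tau,\frac{x-x_j}\rho\Big),\qquad v_\theta=\sum_j\theta_j\psi_j.$$
Take the noise level $s=\varsigma e^{\mu|x|/2}\mathbf 1_{[0,L]^d}(x)$.

A change of variables gives $\|\partial_x\psi_j\|^2\asymp\tau\rho^d$ and
$$\begin{gathered}\|v_\theta\|^2\lesssim\rho^2L^d,\qquad\|\partial_xv_\theta\|^2\asymp L^d,\qquad\|s\|^2=\varsigma^2L^d,\\ \|v_\theta\|_{W^{l,r}}^2\lesssim(\rho^{2-2r}+\rho^2\tau^{-2l})L^d.\end{gathered}\tag{5.1}$$
The functions $v_\theta$, $\partial_xv_\theta$ and $\tau\partial_t\partial_xv_\theta$ are bounded by $Ke^{\mu\sqrt dL/2}$. Hence
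$$c_{0,1}^2(v_\theta)\lesssim e^{\mu\sqrt dL},\qquad[v_\theta]^2\lesssim\tau^{-1}e^{\mu\sqrt dL}.\tag{5.2}$$

**Lemma 5.1.** *There is $c_*>0$ with the following property. If a method with $n$ evaluations satisfies $\mathbb E\|\mathcal M(v_\theta,s)-v_\theta\|_\nabla^2\le c_*L^d$ for every $\theta$, then*
$$n\gtrsim\frac{L^d}{\tau\rho^d}\Big(1+\frac{\varsigma^2}{\rho^2}\Big).$$

*Proof.* Let $\mathbb P_\theta$ be the joint law of the seed and the answers when the input is $v_\theta$. Let $\hat\theta_j$ be a sign for which $\hat\theta_j\partial_x\psi_j$ is closest to $\partial_x\mathcal M$ in the weighted norm on cell $j$. A wrong sign costs a squared error of at least $\|\partial_x\psi_j\|^2\gtrsim L^d/J$. For $c_*$ small enough,
$$\sum_j\mathbb P_\theta(\hat\theta_j\ne\theta_j)\le J/4\qquad\text{for every }\theta.$$

Let $\theta^j$ be $\theta$ with its $j$-th sign reversed. Let $\Delta_j(\theta)$ be the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^j}$. The two error probabilities of $\hat\theta_j$ under these laws add up to at least $1-\Delta_j(\theta)$. Averaging over $\theta$, we find one $\theta$ with
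$$\sum_j\Delta_j(\theta)\ge J/2,\qquad\text{and hence}\qquad\sum_j\Delta_j(\theta)^2\ge J/4.$$

Let $n_j$ be the number of evaluations in cell $j$. Run the method on $v_\theta$ and on $v_{\theta^j}$ with the same seed and the same $\zeta_i$. The two runs agree unless the first one visits cell $j$. So $\Delta_j(\theta)\le\mathbb E_\theta n_j$, and summing over $j$ gives $n\ge J/2$.

Now let $\varsigma>0$. Given the past, the two laws of an answer coincide outside cell $j$. Inside it they are Gaussian with the same variance, and their relative entropy is $2\psi_j(Z_i)^2/s(Z_i)^2\lesssim\rho^2/\varsigma^2$. The chain rule for relative entropy and Pinsker's inequality give
$$\Delta_j(\theta)^2\lesssim\rho^2\varsigma^{-2}\,\mathbb E_\theta n_j.$$
Summing over $j$ yields $n\gtrsim J\varsigma^2/\rho^2$. ∎

### 5.2 Conclusion

Take $(l,r)=(1,2)$ and a large constant $A$. Put $\epsilon_*=1/(2A^2)$ and
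$$\rho=A\sqrt{\epsilon_1},\qquad\tau=A^2(\epsilon_1+\epsilon_2),\qquad\varsigma^2=\frac1{A^2\epsilon_4},\qquad L=1+\frac{\log(1+\epsilon_1/\epsilon_2)}{\mu\sqrt d}.$$
Then $\rho,\tau\le1$, and $\epsilon_2e^{\mu\sqrt dL}=e^{\mu\sqrt d}(\epsilon_1+\epsilon_2)$.

By (5.1) and (5.2), the right-hand side of (1.1) at $(v_\theta,s)$ is at most $KA^{-2}L^d$, with $K$ independent of $A$. For $A$ large, Lemma 5.1 applies and gives $n\gtrsim\Phi$.

Next, use (1.2) together with (1.1) at $s=0$:
$$L^d\lesssim\|v_\theta\|_\nabla^2\le2\,\mathbb E\|\mathcal M(v_\theta,0)\|_\nabla^2+2\,\mathbb E\|\mathcal M(v_\theta,0)-v_\theta\|_\nabla^2\lesssim(c_4\rho^2+A^{-2})L^d.$$
For $A$ large this forces $c_4\gtrsim\rho^{-2}$, that is, $c_4\gtrsim1/\epsilon_1$. ∎

## 6 Proof of Proposition 2.2

### 6.1 Bounds for $\mathcal Q$

Put $\tau=h^{r/l}$. Split $[0,1]\times[-a,a]^d$ into unit cubes and apply $S$ on each of them, with $p=d+1$ and orders $(l,r,\dots,r)$. Take the dyadic time side in $[\tau,2\tau)$ and the dyadic space sides in $[h,2h)$. Then
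$$\lambda=\frac n{(2a)^d}\ge\frac1h,\qquad\nu\ge\lambda h^{d_*}\ge1.$$
The weight is comparable to a constant on each unit cube, so the bounds of Lemma 3.3 can be summed with the weight.

Let $\chi(x)$ be smooth, equal to $1$ for $|x|_\infty\le a-1$ and to $0$ for $|x|_\infty\ge a-\frac12$, with $|\chi|+|\partial_x\chi|\lesssim1$. Define
$$\mathcal Q=\chi\,M^xM^tS.$$
Lemmas 3.1 and 3.3 give $c_4\lesssim h^{-2}$ and $\epsilon_4\lesssim h^{-2}\nu^{-1}$, as claimed.

For the error, write
$$\mathcal Qv-v=\chi M^x\big[M^t(Sv-v)+(M^tv-v)\big]+\chi(M^xv-v)-(1-\chi)v.$$
We have $\tau^{2l}=h^{2r}$ and $e^{-c\lambda}\lesssim h^{2r}$. So the bracket has mean squared weighted norm at most $Kh^{2r}\|v\|^2_{W^{l,r}}$ on $[0,1]\times[-a,a]^d$. By Lemma 3.1, the first two terms contribute at most $Kh^{2r-2}\|v\|_{W^{l,r}}^2$.

The last term contributes at most $Kc_{0,1}^2(v)$ times
$$\int_{|x|_\infty>a-1}e^{-\mu|x|}dx\lesssim a^{d-1}e^{-\mu a}.\tag{6.1}$$
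This proves (i).

### 6.2 Optimality

Let $h=\epsilon_1^{1/(2r-2)}$. For the upper bound in (ii), apply (i) with bandwidth $ch$ and with $a=\lceil K\log(1/\epsilon_2)\rceil$, where $c$ is small and $K$ is large.

For the lower bound, use Section 5.1 with
$$\rho=Ah,\qquad\tau=\rho^{r/l},\qquad\varsigma^2=\frac1{A^2\epsilon_4},\qquad L=1+\frac{\log(1/\epsilon_2)}{2\mu\sqrt d}.$$
By (5.1) and (5.2), the right-hand side of (2.1) is at most $K(A^{-2}+\sqrt{\epsilon_2})L^d$. Choose $A$ large, and then $\epsilon_*$ small, so that $\rho\le1$ and this quantity is at most $c_*L^d$. Lemma 5.1 gives the stated bound. ∎

## 7 Proof of Proposition 2.3

The gain over (1.3) comes from subtracting $v(z)$ before estimating variances. The leading fluctuations of the numerator and the denominator then cancel. This centring is familiar in the analysis of kernel regression (see [6]).

Fix $z=(t,x)$ and a space direction $j$. Let $\mathcal W_z$ be the set of $(t',x')$ in $[0,1]\times\mathbb R^d$ with $|t'-t|\le h_t$ and $|x'-x|_\infty\le h_x$. Put
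$$d_i=v(Z_i)-v(z),\qquad\Omega(z)=\frac1{h_th_x^d}\int_{\mathcal W_z}|v(z')-v(z)|^2dz',$$
$$D=\frac1N\sum_i\kappa_id_i,\qquad D_1=\frac1N\sum_i(\partial_{x_j}\kappa_i)d_i,\qquad F_1=\partial_{x_j}F.$$
Since $\gamma(y)=yH(y)$, a direct computation gives
$$\mathcal Pv-v=H(F)D+(\gamma(F)-1)v,\tag{7.1}$$
$$\partial_{x_j}\mathcal Pv=H(F)D_1+H'(F)F_1D+\gamma'(F)F_1v.\tag{7.2}$$
The functions $H$, $H'$, $yH$, $yH'$ and $\gamma'$ are bounded on $[0,\infty)$. Moreover $\gamma=1$ on $[\frac14,\infty)$.

Let $\phi$ vanish outside $\mathcal W_z$, and let $\Sigma=N^{-1}\sum_i\phi(Z_i)$. By independence and because $N\ge1$,
$$\operatorname{Var}\Sigma\le\frac1{Nh_th_x^d}\int_{\mathcal W_z}\phi^2,\qquad\mathbb E(\Sigma-\mathbb E\Sigma)^4\lesssim\frac{|\phi|_\infty^4}{N^2}.\tag{7.3}$$

### 7.1 Study of the interior $|x|_\infty\le a-h_x$

Here $\mathbb EF=m(t)\in[\frac12,1]$, $H(m)=1/m$ and $\mathbb EF_1=0$. Bernstein's inequality gives $\mathbb P(F\le\frac14)\le e^{-cN}$. Write $\kappa(z,z')$ for $\kappa_i(z)$ at $Z_i=z'$. An integration by parts gives
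$$\bar D:=\mathbb ED_1=\frac1{h_th_x^d}\int\kappa(z,z')\,\partial_{x_j}v(z')\,dz'.$$

By the Cauchy–Schwarz inequality,
$$D^2\le F\cdot\frac1N\sum_i\kappa_id_i^2.\tag{7.4}$$
With (7.1), this yields $\mathbb E|\mathcal Pv-v|^2\lesssim\Omega+e^{-cN}v^2$.

By (7.2), the error $\partial_{x_j}(\mathcal Pv-v)$ equals
$$H(F)(D_1-\bar D)+\big(H(F)-H(m)\big)\bar D+H'(F)F_1D+\gamma'(F)F_1v+\Big(\frac{\bar D}m-\partial_{x_j}v\Big).$$
We bound the second moments of these five terms.

1. By (7.3), the first is at most $K\Omega/(Nh_x^2)$.
2. Since $H$ is Lipschitz, the second is at most $K\bar D^2/N$.
3. By (7.4), the third is at most $KN^{-1}\sum_i\mathbb E[\kappa_id_i^2F_1^2]$. Separating the $i$-th summand of $F_1$ gives $\mathbb E[F_1^2\mid Z_i]\lesssim1/(Nh_x^2)$. So this term is also at most $K\Omega/(Nh_x^2)$.
4. The fourth term vanishes unless $F\le\frac14$. By the Cauchy–Schwarz inequality and (7.3), its second moment is at most $Kh_x^{-2}e^{-cN}v^2$.
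5. The fifth term is the mean of $\partial_{x_j}v(z')-\partial_{x_j}v(z)$ under a probability density on $\mathcal W_z$ bounded by $K/(h_th_x^d)$.

Now integrate over the interior against $e^{-\mu|x|}$. Split each increment into a time increment and a space increment, and use Fubini's theorem. The integrals of $\Omega$, of $\bar D^2$ and of the square of the fifth term are bounded, up to constants, by
$$h_t^2\|\partial_tv\|^2+h_x^2\|\partial_xv\|^2,\qquad\|\partial_xv\|^2,\qquad h_x^2\|\partial_x^2v\|^2+h_tc_{1/2}^2(v),$$
respectively. So the interior contributes at most $\epsilon_1\|v\|_W^2+Kh_tc_{1/2}^2(v)$, with $\epsilon_1$ as in the statement.

### 7.2 Study of the region $|x|_\infty>a-h_x$

At every point,
$$|\mathcal Pv|\le|v|_\infty,\qquad|\partial_{x_j}\mathcal Pv|\lesssim|v|_\infty\,\frac1N\sum_i|\partial_{x_j}\kappa_i|.$$
By (7.3), the last expression has second moment at most $K|v|_\infty^2h_x^{-2}$.

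The function $\mathcal Pv$ vanishes for $|x|_\infty>a+h_x$. The shell $a-h_x<|x|_\infty\le a+h_x$ has weighted measure at most $Kh_xa^{d-1}e^{-\mu a}$. The contribution of $v$ itself is controlled by (6.1). In total this region contributes at most $Kc_{0,1}^2(v)\,a^{d-1}e^{-\mu a}/h_x$. This proves (i).

### 7.3 Lower bound for $\mathcal P$

**Lemma 7.1.** *If $N_0$ is large enough and $N\ge N_0$, then*
$$\mathcal E:=\sup_{v\in\mathcal V}\mathbb E\|\mathcal Pv-v\|_\nabla^2\gtrsim e^{-\mu a}+\frac1N+h_t+h_x^2.$$

*Proof.* By linearity, we may use test functions lying in a fixed multiple of $\mathcal V$. The function $v=1$ gives $\mathcal E\gtrsim e^{-\mu a}$, because $\mathcal Pv=0$ for $|x|_\infty>a+1$. For the other terms we take $j=1$ and $x\in(-1,1)^d$, which lies in the interior.

**The term $1/N$.** Let $v$ be a fixed smooth compactly supported function of $x$, equal to $x_1$ on $[-2,2]^d$. On the event $\{\frac14<F\le2\}$, (7.2) becomes
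$$\partial_{x_1}\mathcal Pv-1=\frac YF-\frac{F_1D}{F^2},\qquad Y=D_1-F.$$
With $\Psi(u)=\partial_{u_1}(u_1K_x(u))$, we have
$$Y=-\frac1N\sum_iK_t\Big(\frac{t-T_i}{h_t}\Big)\Psi\Big(\frac{x-X_i}{h_x}\Big).$$
The function $\Psi$ is nonzero and has integral $0$. Hence $\mathbb EY=0$, $\mathbb EY^2\gtrsim1/N$ and $\mathbb EY^4\lesssim N^{-2}$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge cN^{-1/2})\ge c$.

The kernel is even, so $\mathbb ED=0$. By (7.3),
$$\mathbb E|F_1D|\le(\mathbb EF_1^2\,\mathbb ED^2)^{1/2}\lesssim1/N.$$
Therefore the events $\{|F_1D|\le N^{-3/4}\}$ and $\{\frac14<F\le2\}$ both hold outside a set of probability $KN^{-1/4}$. For $N_0$ large, $|\partial_{x_1}\mathcal Pv-1|\gtrsim N^{-1/2}$ with probability bounded below, uniformly in $z$. So $\mathcal E\gtrsim1/N$.

**The term $h_t+h_x^2$.** For a large constant $A$, take
$$\rho=\frac{\max(h_x,\sqrt{h_t})}A,\qquad v=\rho^2\sin\Big(\frac t{\rho^2}+\frac{x_1}\rho\Big).$$
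These functions lie in a fixed multiple of $\mathcal V$.

Let $F^-=F-\kappa_n/N$. In the interior, the law of $F^-$ does not depend on $x$. Put $\tilde H_t(y)=\mathbb EH(F^-+y/N)$. Conditioning on $Z_n$ gives
$$\mathbb E\mathcal Pv(z)=\frac1{h_th_x^d}\int\kappa(z,z')\,\tilde H_t\big(\kappa(z,z')\big)\,v(z')\,dz'.$$
This is a convolution in $x$, so it commutes with $\partial_{x_1}$. Expectation and differentiation commute as well, since $\partial_{x_1}\mathcal Pv$ is bounded for fixed parameters.

For bounded $y$, (7.3) gives $\tilde H_t(y)=1/m+O(N^{-1/2})$. It follows that
$$|\mathbb E\,\partial_{x_1}\mathcal Pv|\le2|\bar D|+K\rho N^{-1/2}.$$
The kernels have bounded variation. One integration by parts, in $t'$ or in $x_1'$, gives
$$|\bar D|\lesssim\rho\min\Big(\frac{\rho^2}{h_t},\frac\rho{h_x}\Big)\le\frac\rho A.$$
On the other hand, the integral of $|\partial_{x_1}v|^2$ over $[0,1]\times(-1,1)^d$ is at least $\rho^2/2$. For $A$ and $N_0$ large, Jensen's inequality gives $\mathcal E\gtrsim\rho^2\gtrsim h_t+h_x^2$. ∎

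### 7.4 Conclusion

By Lemma 7.1,
$$\mathcal E^{2+d/2}\gtrsim\frac{h_th_x^d}N=\frac{(2a)^d}n.$$
If $a\ge\log n/(\mu(d+4))$, this gives $\mathcal E\gtrsim(\log^dn/n)^{2/(d+4)}$. Otherwise $\mathcal E\gtrsim e^{-\mu a}\ge n^{-1/(d+4)}$, which is larger for large $n$.

For the matching upper bound, apply (i) with
$$a=2+\frac2\mu\log n,\qquad h_x=\Big(\frac{a^d}n\Big)^{1/(d+4)},\qquad h_t=h_x^2.$$
Then $N=2^{-d}h_x^{-2}$ tends to infinity, and $\epsilon_1+\epsilon_2\lesssim h_x^2$.

It remains to treat arbitrary methods. Since $\Phi(\epsilon,\epsilon,\infty)\asymp\epsilon^{-(d+2)/2}$, Proposition 2.1(i) gives a squared error of at most $Kn^{-2/(d+2)}$ on $\mathcal V$.

Conversely, take $L=1$, $\tau=\rho^2$ and $\varsigma=0$ in Section 5.1. Then $c\rho\,v_\theta\in\mathcal V$ for a small constant $c$. After rescaling the input and the output, Lemma 5.1 shows that a squared error of at most $c_*c^2\rho^2$ on $\mathcal V$ requires $n\gtrsim\rho^{-d-2}$. Taking for $\rho$ a small multiple of $n^{-1/(d+2)}$ completes the proof. ∎
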